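# A single-witness proof of the semi-equilibrium theorem for non-deterministic approximation operators on finite lattices

Claude

*Autonomous unpublished manuscript*

## Abstract

Heyninck and Bogaerts (2023) lifted the semi-equilibrium semantics from disjunctive logic programs to non-deterministic approximation fixpoint theory. Their theorem concerns upwards coherent operators on finite lattices with unique differences: semi-equilibrium models exist, and they are exactly the total stable fixpoints as soon as one of them is total. We give a short proof from the definitions, without any fixpoint existence theorem or imported lemma. The proof selects one lattice element that decides both whether a total pair is stable and whether it is a minimal HT-pair. The equivalence of these two properties was stated for arbitrary lattices. We show that it can fail on infinite ones, and give the exact additional condition needed.

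## 1 Introduction

Many non-monotonic formalisms can be described by an operator on a lattice. *Approximation fixpoint theory* (AFT) (Denecker et al. 2000) derives their semantics from approximations of that operator, so that one algebraic argument serves many languages. Disjunctive information calls for operators that return a set of alternatives. These were brought into AFT by Pelov and Truszczyński (2004), and their general theory was developed by Heyninck et al. (2022).

Heyninck and Bogaerts (2023), henceforth HB, added to this theory an ultimate approximation, an algebraic version of the *semi-equilibrium semantics* of Amendola et al. (2016), and an application to aggregates. We use the statements and numbering of their full version of May 2023. HB label no result as a theorem. We take their main theorem to be the one on semi-equilibrium models (Proposition 6), together with the characterisation of total stable fixpoints on which it rests (Proposition 5).

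Their proof, the only earlier one known to us, draws on the general theory. Existence is derived from a theorem on minimal fixpoints of downward closed operators, a notion defined through ordinal-indexed sequences. The characterisation passes back and forth between minimal fixpoints and minimal pre-fixpoints, with separate arguments for the lower bound, the upper bound and the converse direction.

In Section 4 we replace this by two observations. First, existence needs no fixpoint, because $(\top,\top)$ is always an HT-pair. Second, the two directions of the characterisation need not be treated separately. Choose a minimal $m$ such that $(m,x)$ is an HT-pair. If $m<x$, then $m$ refutes both the stability and the minimality of $(x,x)$. If $m=x$, both hold.

This proves Proposition 6 in full, under HB's assumptions of upwards coherence, finiteness and unique differences. It also proves Proposition 5 on every lattice, except for the implication from stability to minimality. That implication is false in general (Example 2). We prove it for lattices without infinite descending chains, and determine exactly when it holds on the others.

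For completeness, Section 3 treats HB's other general result, on ultimate operators, and Section 5 specialises the theorem to logic programs. Proofs are in Appendix A and rely on no cited result.

## 2 Background and Preliminaries

We fix notation for disjunctive programs (Section 2.1) and non-deterministic AFT (Section 2.2). The main theorem needs only the latter.

### 2.1 Disjunctive Logic Programming

A *program* $\mathcal P$ is a finite set of rules $\bigvee\Delta\leftarrow\phi$ over a finite set of atoms $\mathcal A$. The *head* $\Delta$ is a non-empty subset of $\mathcal A$. The *body* $\phi$ may be any condition that is true or false in each $x\subseteq\mathcal A$, so aggregates are allowed. The program is *disjunctively normal* if each body is a conjunction of literals. We then write $B^+$ and $B^-$ for the atoms occurring positively and negatively in a body.

For a set of heads $\mathcal H$, let
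$$\mathrm{hit}(\mathcal H)=\{z\subseteq\textstyle\bigcup\mathcal H\mid z\cap\Delta\neq\emptyset\text{ for all }\Delta\in\mathcal H\}.$$
Let $HD_{\mathcal P}(x)$ be the set of heads of rules whose body is true in $x$. The *immediate consequence operator* is $IC_{\mathcal P}(x)=\mathrm{hit}(HD_{\mathcal P}(x))$.

### 2.2 Non-deterministic approximation fixpoint theory

Let $\langle\mathcal L,\le\rangle$ be a lattice. A pair $(x,y)$ is *consistent* if $x\le y$ and *total* if $x=y$. We use the following relations on pairs, on subsets of $\mathcal L$, and on pairs of subsets:

- $(x,y)\le_t(x',y')$ iff $x\le x'$ and $y\le y'$;
- $(x,y)\le_i(x',y')$ iff $x\le x'$ and $y'\le y$;
- $X\preceq^S Y$ iff every element of $Y$ is above some element of $X$;
- $X\preceq^H Y$ iff every element of $X$ is below some element of $Y$;
- $(X,Y)\preceq^A_i(X',Y')$ iff $X\preceq^S X'$ and $Y'\preceq^H Y$.

All are reflexive and transitive. We abbreviate $X\preceq^S\{w\}$ to $X\preceq^S w$. It means that $v\le w$ for some $v\in X$.

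A *non-deterministic operator* $O$ maps elements of $\mathcal L$ to non-empty subsets of $\mathcal L$. A *non-deterministic approximating operator* (ndao) $\mathcal O$ maps pairs $(x,y)$ to pairs $(\mathcal O_l(x,y),\mathcal O_u(x,y))$ of non-empty subsets, subject to two conditions:

- *monotonicity*: $(x,y)\le_i(x',y')$ implies $\mathcal O(x,y)\preceq^A_i\mathcal O(x',y')$;
- *exactness*: $\mathcal O_l(x,x)=\mathcal O_u(x,x)$.

It *approximates* the operator $O(x)=\mathcal O_l(x,x)$.

HB restrict ndaos to consistent pairs, but some of their arguments evaluate them on inconsistent ones. To cover both conventions, we allow the domain to be either the consistent pairs, in which case we call $\mathcal O$ *restricted*, or all of $\mathcal L^2$. An ndao is *upwards coherent* if $\mathcal O_l(x,y)\preceq^S\mathcal O_u(x,y)$ throughout its domain.

A *fixpoint* of a set-valued map $F$ is an element $w$ of its domain with $w\in F(w)$. A pair $(x,y)$ is a *stable fixpoint* of $\mathcal O$, written $(x,y)\in S(\mathcal O)(x,y)$, if $x$ is a minimal fixpoint of $\mathcal O_l(\cdot,y)$ and $y$ is a minimal fixpoint of $\mathcal O_u(x,\cdot)$.

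## 3 Ultimate Operators

The results of the next section require an ndao, and HB supply one for every non-deterministic operator $O$. Their *ultimate* operator is defined on consistent pairs by
$$\mathcal O^{\mathcal U}_l(x,y)=\mathcal O^{\mathcal U}_u(x,y)=\bigcup_{x\le z\le y}O(z).$$

**Proposition 1** (HB, Proposition 1). *For any non-deterministic operator $O$ on a lattice, $\mathcal O^{\mathcal U}$ is a restricted ndao approximating $O$. Every ndao $\mathcal O$ approximating $O$ satisfies $\mathcal O(x,y)\preceq^A_i\mathcal O^{\mathcal U}(x,y)$ for all $x\le y$.*

Both claims follow because $\mathcal O^{\mathcal U}(x,y)$ is a $\preceq^A_i$-greatest lower bound of the values $(O(z),O(z))$ with $x\le z\le y$. This is also the idea behind the deterministic construction of Denecker et al. (2002). HB's proof of this proposition is already short, and ours only condenses it.

## 4 Semi-Equilibrium Semantics

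We start from HB's algebraic version of the models of the logic of here-and-there, which adapts a notion of Truszczyński (2006).

**Definition 1.** Let $\mathcal O$ be an ndao approximating $O$. The set $\mathsf{HT}(\mathcal O)$ of *HT-pairs* consists of all $(x,y)$ such that
$$x\le y,\qquad O(y)\preceq^S y,\qquad \mathcal O_l(x,y)\preceq^S x.$$

For $x\in\mathcal L$ we put
$$H(x)=\{w\mid (w,x)\in\mathsf{HT}(\mathcal O)\}.$$
The following is HB's Proposition 5, with the correction it needs on infinite lattices.

**Theorem 1.** *Let $\mathcal O$ be an ndao on a lattice $\mathcal L$ that is upwards coherent or restricted, and let $x\in\mathcal L$.*

1. *If $x\in O(x)$, then $(x,x)\in\mathsf{HT}(\mathcal O)$.*
2. *$(x,x)\in\min_{\le_t}\mathsf{HT}(\mathcal O)$ iff $(x,x)$ is a stable fixpoint and $H(x)$ has a minimal element.*
3. *If $\mathcal L$ has no infinite descending chain, in particular if it is finite, then $(x,x)\in\min_{\le_t}\mathsf{HT}(\mathcal O)$ iff $(x,x)$ is a stable fixpoint.*

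The witness in the proof is any minimal element $m$ of $H(x)$. It is a fixpoint of $\mathcal O_l(\cdot,x)$, so if $m<x$ it refutes minimality and stability together. On the other hand, every element that could refute either property belongs to $H(x)$, so if $m=x$ there is none.

**Example 1.** Let $\mathcal P=\{p\lor q\leftarrow\ ;\ r\leftarrow r\}$, and let $\mathcal O$ be the ultimate approximation of $IC_{\mathcal P}$. For $x=\{p,r\}$ we have $H(x)=\{\{p\},\{p,r\}\}$ and $m=\{p\}$. Here $(m,x)$ is an HT-pair below $(x,x)$, and $m$ is a fixpoint of $\mathcal O_l(\cdot,x)$ below $x$. For $x=\{p\}$ we have $H(x)=\{x\}$, so $(x,x)$ is both minimal and stable.

The condition on $H(x)$ cannot be omitted, even on a complete lattice.

**Example 2.** On the real interval $[0,1]$, let $F(1)=(0,1]$ and $F(z)=(0,1]\setminus\{z\}$ for $z<1$. Put $\mathcal O(x,y)=(F(x),F(y))$, on either domain. Each $F(z)$ omits $0$ and contains both $1$ and arbitrarily small positive numbers. Hence $F(z)\preceq^S F(z')$ and $F(z)\preceq^H F(z')$ for all $z,z'$, and $\mathcal O$ is an upwards coherent ndao.

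The only fixpoint of $F$ is $1$, so $(1,1)$ is stable. However, $\mathsf{HT}(\mathcal O)=\{(x,y)\mid 0<x\le y\}$ has no $\le_t$-minimal element. Thus HB's Proposition 5(2) fails as stated. Their Proposition 6 assumes finiteness and is unaffected.

We now turn to semi-equilibrium models. In a finite lattice, a *difference* of $y$ with respect to $x$ is an element $d$ with $d\sqcap x=\bot$ and $x\sqcup d=x\sqcup y$. Suppose that every pair has a unique difference. We write it as $y\oslash x$ and call it the *gap* of $(x,y)$. For a set of pairs $\mathbf X$, let $\mathsf{mc}(\mathbf X)$ consist of those members whose gap is minimal among the gaps of members of $\mathbf X$. The *semi-equilibrium models* of $\mathcal O$ are
$$\mathcal{SEQ}(\mathcal O)=\mathsf{mc}\big(\min\nolimits_{\le_t}\mathsf{HT}(\mathcal O)\big).$$

**Theorem 2** (containing HB, Proposition 6). *Let $\mathcal O$ be an upwards coherent or restricted ndao on a finite lattice with unique differences. Then $\mathcal{SEQ}(\mathcal O)\neq\emptyset$. If $\mathcal{SEQ}(\mathcal O)$ contains a total pair, or if $\mathcal O$ has a total stable fixpoint, then*
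$$\mathcal{SEQ}(\mathcal O)=\{(x,x)\mid (x,x)\in S(\mathcal O)(x,x)\}.$$

## 5 Application to Disjunctive Programs

For restricted ndaos, Theorem 2 does not ask for upwards coherence. Applications therefore need not verify this property, which HB check operator by operator for aggregate programs. We consider their four operators, all on consistent pairs of subsets of $\mathcal A$.

The first two have the form $(\mathrm{hit}(\mathcal H^l(x,y)),\mathrm{hit}(\mathcal H^u(x,y)))$:

- For $\mathcal{IC}_{\mathcal P}$, which we use for disjunctively normal programs, $\mathcal H^l(x,y)$ consists of the heads of rules with $B^+\subseteq x$ and $B^-\cap y=\emptyset$. The set $\mathcal H^u(x,y)$ consists of those with $B^+\subseteq y$ and $B^-\cap x=\emptyset$.
- For $\mathcal{IC}^{\sf DMT}_{\mathcal P}$, the sets $\mathcal H^l(x,y)$ and $\mathcal H^u(x,y)$ are respectively the intersection and the union of $HD_{\mathcal P}(z)$ over $x\subseteq z\subseteq y$.

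The third is the ultimate approximation of $IC_{\mathcal P}$. The fourth is the *trivial* operator, with value $(IC_{\mathcal P}(x),IC_{\mathcal P}(x))$ if $x=y$ and $(\{\emptyset\},\{\mathcal A\})$ otherwise.

For disjunctively normal $\mathcal P$, the set $\mathsf{HT}(\mathcal P)$ of here-and-there models consists of the consistent pairs $(x,y)$ with the following property: for every rule and each $z\in\{x,y\}$, if $B^+\subseteq z$ and $B^-\cap y=\emptyset$, then $z$ meets the head. The semantics of Amendola et al. (2016), written in terms of pairs, is $\mathcal{SEQ}(\mathcal P)=\mathsf{mc}(\min_{\le_t}\mathsf{HT}(\mathcal P))$, with gap $y\setminus x$.

**Proposition 2** (cf. HB, Sections 4 and 5). *Each of the four operators is a restricted ndao approximating $IC_{\mathcal P}$, so Theorem 2 applies to it. If $\mathcal P$ is disjunctively normal, then $\mathsf{HT}(\mathcal{IC}_{\mathcal P})=\mathsf{HT}(\mathcal P)$ and $\mathcal{SEQ}(\mathcal{IC}_{\mathcal P})=\mathcal{SEQ}(\mathcal P)$.*

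HB's remaining results on aggregates, including the comparisons with earlier semantics, are not treated here.

## 6 Conclusion, in view of related work

We have proved HB's semi-equilibrium theorem from the definitions, using the pair $(\top,\top)$ for existence and one minimal witness for the agreement with stable fixpoints. The same argument shows what is needed on infinite lattices, and that upwards coherence matters only when inconsistent pairs are admitted.

The theorem and its definitions are due to HB. The criterion $H(x)=\{x\}$ is the equilibrium condition of Pearce (2006), treated algebraically for deterministic operators by Truszczyński (2006). The step showing that $m$ is a fixpoint is the classical argument of Tarski (1955). Its non-deterministic form is a lemma of Heyninck et al. (2022) that HB invoke, and several instances of our rule $(\ast)$ below also occur in HB's appendices. Our contribution is to remove the fixpoint existence theorem and to merge the remaining arguments into one rule and one case distinction.

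Other accounts of non-deterministic stability have since been proposed by Heyninck (2024) and Killen et al. (2025). Whether they admit a similar single-witness argument is a question for future work.

## Appendix A. Proofs of the Results

The proofs of Theorems 1 and 2 do not depend on the two propositions.

**Proof of Proposition 1.** By the definitions of $\preceq^S$ and $\preceq^H$, for all $X,Y\subseteq\mathcal L$ and $x\le y$,
$$(X,Y)\preceq^A_i\mathcal O^{\mathcal U}(x,y)\iff (X,Y)\preceq^A_i(O(z),O(z))\text{ for all }z\in[x,y].$$
Take $(X,Y)=\mathcal O^{\mathcal U}(x,y)$. The right-hand side then holds on $[x,y]$, hence on every subinterval, which gives monotonicity. The values of $\mathcal O^{\mathcal U}$ are non-empty, and $\mathcal O^{\mathcal U}(x,x)=(O(x),O(x))$. Finally, if an ndao $\mathcal O$ approximates $O$, then $(X,Y)=\mathcal O(x,y)$ satisfies the right-hand side, because $(x,y)\le_i(z,z)$. ∎

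**Proof of Theorem 1.** Item 1 holds because $x\in O(x)=\mathcal O_l(x,x)$ witnesses both $\preceq^S$-conditions of Definition 1.

Each side of item 2 implies that $H(x)$ has a minimal element; on the left, $x$ is one. So let $m$ be minimal in $H(x)$. Since $(m,x)$ is an HT-pair, $O(x)\preceq^S x$. Hence, for every $w\le x$:

$$\text{if }\ \mathcal O_l(a,b)\preceq^S w\ \text{ for some }(a,b)\ge_i(w,x),\ \text{ then }\ w\in H(x).\tag{$\ast$}$$

Indeed, monotonicity gives $\mathcal O_l(w,x)\preceq^S\mathcal O_l(a,b)\preceq^S w$.

As $m\in H(x)$, there is $v\in\mathcal O_l(m,x)$ with $v\le m$. By $(\ast)$ with $(a,b)=(m,x)$ we have $v\in H(x)$, so $v=m$. Thus $m\in\mathcal O_l(m,x)$.

*Case $m<x$.* Then $(m,x)$ is an HT-pair strictly below $(x,x)$, and $m$ is a fixpoint of $\mathcal O_l(\cdot,x)$ strictly below $x$. So $(x,x)$ is neither minimal nor stable.

*Case $m=x$.* Then $H(x)=\{x\}$, the pair $(x,x)$ is an HT-pair, and $x\in\mathcal O_l(x,x)=\mathcal O_u(x,x)$. Minimality or stability can therefore fail only if some $w<x$ satisfies one of the following:

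- $(w,z)\in\mathsf{HT}(\mathcal O)$ for some $z\le x$;
- $w\in\mathcal O_l(w,x)$;
- $w\in\mathcal O_u(x,w)$. Here $(x,w)$ is inconsistent, so $\mathcal O$ is not restricted, and upwards coherence gives $\mathcal O_l(x,w)\preceq^S w$.

Rule $(\ast)$ applies with $(a,b)=(w,z)$, $(w,x)$ and $(x,w)$ respectively. It gives $w\in H(x)=\{x\}$, which is impossible. So $(x,x)$ is both minimal and stable. This proves item 2.

For item 3, if $(x,x)$ is stable then $x\in H(x)$ by item 1. Without infinite descending chains, the non-empty set $H(x)$ has a minimal element, so the extra condition in item 2 is automatic. ∎

**Proof of Theorem 2.** Since $O(\top)$ is non-empty, $O(\top)\preceq^S\top$, so $(\top,\top)$ is an HT-pair. Minimising twice over a finite non-empty set leaves it non-empty. Hence $\mathcal{SEQ}(\mathcal O)\ne\emptyset$.

A consistent pair $(x,y)$ has gap $\bot$ iff $x\sqcup\bot=x\sqcup y$, that is, iff it is total. Under either hypothesis, $\min_{\le_t}\mathsf{HT}(\mathcal O)$ contains a total pair: by definition under the first, and by Theorem 1(3) under the second. So $\mathsf{mc}$ selects exactly the total pairs of this set. By Theorem 1(3), these are the total stable fixpoints. ∎

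**Proof of Proposition 2.** Heads are non-empty, so $\bigcup\mathcal H\in\mathrm{hit}(\mathcal H)$. Moreover,
$$\mathrm{hit}(\mathcal H)\preceq^S z\iff z\text{ meets every }\Delta\in\mathcal H,\tag{$\dagger$}$$
where $z\cap\bigcup\mathcal H$ witnesses the direction from right to left. These two facts show that $\mathcal H\subseteq\mathcal H'$ implies $\mathrm{hit}(\mathcal H)\preceq^H\mathrm{hit}(\mathcal H')$ and $\mathrm{hit}(\mathcal H)\preceq^S\mathrm{hit}(\mathcal H')$, respectively.

For the first two operators, $\mathcal H^l$ grows and $\mathcal H^u$ shrinks along $\le_i$, and both equal $HD_{\mathcal P}(x)$ at $(x,x)$. So these operators are ndaos approximating $IC_{\mathcal P}$. Proposition 1 covers the third. The trivial operator is exact by definition. It is monotonic because its value on non-total pairs is $\preceq^A_i$-least, and total pairs are $\le_i$-maximal among consistent pairs. The lattice of subsets of $\mathcal A$ is finite and has unique differences $y\setminus x$, so Theorem 2 applies.

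Finally, for $\mathcal{IC}_{\mathcal P}$, equivalence $(\dagger)$ turns the two $\preceq^S$-conditions of Definition 1 into the conditions defining $\mathsf{HT}(\mathcal P)$ for $z=y$ and $z=x$. The two sets of pairs are therefore equal, and so are the semi-equilibrium models selected from them. ∎
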